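# General Iterative Algorithms for Nonmonotone Hierarchical Variational Inequalities: The Sharp Threshold under a Moderate Spectral Gap

Claude

*Autonomous unpublished manuscript*

We study the algorithm of Wairojjana and Kumam for the variational inequality $\langle (A-\gamma f)\tilde x+\tau(I-S)\tilde x,\,x-\tilde x\rangle\ge 0$, $x\in F(T)$, when $\gamma$ is too large for the problem to be monotone. Here $T$ is averaged and $S$ is nonexpansive on a bounded closed convex subset of a Hilbert space, $f$ is a $\rho$-contraction, and $A$ is bounded, self-adjoint and strongly positive, with lowest min-max values $\lambda_1\le\lambda_2$. Suppose that $\lambda_2+\tau\le(2+\sqrt5)(\lambda_1+\tau)$. For vanishing nonsummable steps with limiting ratio $\tau$, we prove that the iterates approach the solution set in norm if $\gamma\rho+\tau$ is less than the quadratic mean of $\lambda_1+\tau$ and $\lambda_2+\tau$, and that this bound cannot be increased. Without the restriction on $\lambda_2$, the conclusion holds up to $0.973$ times that mean. The proof uses Plateau's problem to construct a Lyapunov function, although the operator need not be a gradient and its flow may expand areas. In the same range, the projection method with a small constant step converges strongly, with a residual bound independent of the dimension.

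## 1. Introduction

Let $H$ be a real Hilbert space of dimension at least two, and let $C\subset H$ be nonempty, closed and convex, with metric projection $P_C$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $0<\rho<1$. We call $T:C\to C$ *averaged* if $T=(1-\vartheta)I+\vartheta T'$ for some $\vartheta\in(0,1)$ and some nonexpansive $T':C\to C$. The fixed point sets $F(T)$ and $F(T')$ then coincide.

Let $A$ be a bounded self-adjoint operator on $H$, and put
$$\lambda_j=\inf_{\dim E=j}\ \max_{x\in E,\ \|x\|=1}\langle Ax,x\rangle,\qquad j=1,2. \tag{1.1}$$
We assume that $A$ is *strongly positive*, that is, $\lambda_1>0$. Thus $\lambda_1$ is the best value of the coefficient usually denoted by $\bar\gamma$.

In 2006, building on the viscosity method of Moudafi [1], Marino and Xu [2] considered
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n \tag{1.2}$$
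and obtained strong convergence for $0<\gamma<\bar\gamma/\rho$. In 2010, Yao, Cho and Liou [3] studied a projected two-step method with $A=I$, $\gamma=1$ and a second nonexpansive mapping $S$. Wairojjana and Kumam [4] united the two schemes in
$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=P_C\big[\alpha_n\gamma f(x_n)+(I-\alpha_nA)Ty_n\big]. \tag{1.3}$$
Their parameters $\alpha_n,\beta_n\in(0,1)$ satisfy

(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$,

(C2) $\beta_n/\alpha_n\to\tau\in[0,\infty)$,

together with conditions on their increments. For $\gamma\rho<\bar\gamma$, their theorems give strong convergence to the solution of
$$\tilde x\in F(T),\qquad \langle G\tilde x,x-\tilde x\rangle\ge0\quad\forall x\in F(T),\qquad G=A-\gamma f+\tau(I-S). \tag{1.4}$$

The hypothesis $\gamma\rho<\bar\gamma$ makes $G$ strongly monotone. We ask how large $\gamma$ can be before (1.3) ceases to solve (1.4).

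For $\gamma\rho>\lambda_1$ the problem may have several solutions and no objective function. Methods for nonmonotone variational inequalities commonly assume a Minty solution or a related condition [5, 6], and Example 3.10 has no Minty solution. The closest earlier ideas come from differential equations. Smith [7] and Li and Muldowney [8, 9] extended Bendixson's criterion to higher dimensions, excluding nontrivial recurrence for smooth flows that contract areas. Anikushin [10] has recently given a Bendixson criterion for attractors in metric spaces. For $\dot x=-Gx$, contraction of areas is guaranteed only while $\gamma\rho<(\lambda_1+\lambda_2)/2$. We show that the algorithm continues to work beyond that point when $\lambda_1<\lambda_2$.

Set
$$m=\frac{\lambda_1+\lambda_2}{2}+\tau,\qquad \delta=\frac{\lambda_2-\lambda_1}{2},\qquad k=\begin{cases}\delta/m,&\dim H=2,\\ \min\{\delta/m,\ (\sqrt5-1)/2\},&\dim H\ge3,\end{cases}$$
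and
$$\kappa_*=\frac{m+k\delta}{\sqrt{1+k^2}},\qquad \kappa^*=\sqrt{m^2+\delta^2}=\sqrt{\frac{(\lambda_1+\tau)^2+(\lambda_2+\tau)^2}{2}}. \tag{1.5}$$
Since $\kappa_*/\kappa^*=\cos(\arctan(\delta/m)-\arctan k)$ and $\delta<m$, we have $0.973\,\kappa^*<\kappa_*\le\kappa^*$. Also $\kappa_*\ge m\sqrt{1+k^2}$, which exceeds $m$ when $\lambda_1<\lambda_2$. Finally, $\kappa_*=\kappa^*$ whenever
$$\lambda_2+\tau\le(2+\sqrt5)(\lambda_1+\tau)\qquad\text{or}\qquad\dim H=2. \tag{1.6}$$

For bounded $C$ and averaged $T$, we prove the following in Section 3.

1. If $\gamma\rho+\tau<\kappa_*$, then under (C1) and (C2) alone the sequence (1.3) approaches the solution set of (1.4) in norm. It converges strongly if that set contains no arc.
2. If $\gamma\rho+\tau>\kappa^*$, there are data for which no cluster point is a solution.
3. If $\gamma\rho+\tau<\kappa_*$, the projection method on $F(T)$ with a small constant step converges strongly, even when the solution set contains arcs. It reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ steps.

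Under (1.6), therefore, the exact threshold that replaces $\bar\gamma/\rho$ is $(\kappa^*-\tau)/\rho$.

All three positive conclusions rest on an inequality for closed curves, Theorem 3.1. Spanning a closed orbit by a surface and minimizing a surface functional is an idea used in [8]. We take a disc that is minimal for an auxiliary inner product, and add to the flux through its boundary a multiple of the circulation along it. The circulation term is what takes us beyond contraction of areas. The passage from closed curves to a Lyapunov function follows the storage functions of Willems [11]. The level-set argument in Theorem 3.3 is adapted from Benaïm [12], and the last step of Theorem 3.6 is a Łojasiewicz-type argument as in [13].

## 2. Preliminaries

The first three lemmas are known; see [14] for Lemmas 2.1 and 2.2. For a nonempty closed convex set $K$ and $x\in K$, write $N_K(x)=\{\nu:\langle\nu,y-x\rangle\le0\ \forall y\in K\}$.

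**Lemma 2.1.** *For $x\in K$, one has $x=P_Kz$ if and only if $z-x\in N_K(x)$. The operator $N_K$ is monotone, and $P_K$ and $I-P_K$ are nonexpansive. The function $\frac12d(\cdot,K)^2$ is convex, with gradient $I-P_K$.*

**Lemma 2.2** (Browder; Opial).

(1) *If $C$ is bounded and $T:C\to C$ is nonexpansive, then $F(T)$ is nonempty, closed and convex. If $\|x_n-Tx_n\|\to0$, all weak cluster points of $\{x_n\}$ lie in $F(T)$.*

(2) *Suppose that all weak cluster points of a bounded sequence $\{u_j\}$ lie in a set $\Omega$, and that $\lim_j\|u_j-z\|$ exists for each $z\in\Omega$. Then $\{u_j\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.3** (Douglas [15], Hildebrandt [16]; see [17, Chapter I]). *Let $\Gamma$ be an oriented regular $C^\infty$ Jordan curve in a finite-dimensional space with inner product $(\cdot,\cdot)$, and let $\mathbb D$ be the open unit disc. There is a map $X\in C^1(\overline{\mathbb D})$, harmonic in $\mathbb D$, which takes $\partial\mathbb D$ homeomorphically onto $\Gamma$, preserves orientation there, and whose partial derivatives satisfy $(X_1,X_1)=(X_2,X_2)$ and $(X_1,X_2)=0$.*

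*Notation.* In Lemmas 2.4 and 2.5 and Theorems 3.1, 3.2 and 3.6, we assume
$$B=A+\tau I,\qquad G=B-g,\qquad g:H\to H\text{ is }\kappa\text{-Lipschitz},\qquad 0<\kappa<\kappa_*. \tag{H}$$
Problem (1.4) corresponds to $g=(\gamma f+\tau S)\circ P_C$ and $\kappa=\gamma\rho+\tau$. We put $L=\|B\|+\kappa$ and $b=m+\delta-\kappa>0$. We also put
$$c_0=\frac{k}{\sqrt{1-k^2}},\qquad s_0=\sqrt{\frac{1+k}{1-k}},\qquad \Lambda=\frac{s_0+c}{c-c_0},$$
where $c>c_0$ is defined by $\kappa^2(1+c^2)=\kappa_*^2(1+c_0^2)$. Then $\Lambda>1$, and $\Lambda$ depends only on $m,\delta,k,\kappa$.

**Lemma 2.4.** *There is a unit vector $e$ such that, for all $x,y\in H$,*
$$\langle Bx,x\rangle\ge(m+\delta)\|x\|^2-2\delta\langle x,e\rangle^2, \tag{2.1}$$
$$\langle Gx-Gy,x-y\rangle\ge b\|x-y\|^2-2\delta\langle x-y,e\rangle^2. \tag{2.2}$$
*If $x,y\in K$, $r\in Gx+N_K(x)$ and $r'\in Gy+N_K(y)$, then*
$$b\|x-y\|^2\le2\delta\langle x-y,e\rangle^2+\langle r-r',x-y\rangle. \tag{2.3}$$

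*Proof.* If $\lambda_1=\lambda_2$, any unit vector satisfies (2.1). Otherwise the min-max principle shows that $\lambda_1$ is a simple eigenvalue, with unit eigenvector $e$, and that $A\ge\lambda_2I$ on $e^\perp$. This gives (2.1), and hence (2.2). Monotonicity of $N_K$ gives (2.3). $\square$

Fix this $e$, and introduce the auxiliary inner product
$$(x,y)=\langle x,y\rangle+\sigma\langle x,e\rangle\langle y,e\rangle,\qquad \sigma=\frac{2k}{1-k}. \tag{2.4}$$

**Lemma 2.5.** *Suppose that $(p,p)=(q,q)$ and $(p,q)=0$. Then*
$$\langle p+cq,q\rangle\ge(c-c_0)\|q\|^2,\qquad \|p+cq\|\le(s_0+c)\|q\|. \tag{2.5}$$
*Moreover, every linear map $M:\operatorname{span}\{p,q\}\to H$ with $\|M\|\le\kappa$ satisfies*
$$\langle Mp,p+cq\rangle+\langle Mq,q-cp\rangle\le\langle Bp,p\rangle+\langle Bq,q\rangle. \tag{2.6}$$

*Proof.* Unless both vectors vanish, they are linearly independent, and we normalize $\|p\|^2+\|q\|^2=1$. Extend $\langle\cdot,\cdot\rangle$ complex-bilinearly. Write $\varphi=p+iq=\varphi_1e+\varphi'$ with $\varphi'\perp e$, and put
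$$\zeta=\langle\varphi,\varphi\rangle=\|p\|^2-\|q\|^2+2i\langle p,q\rangle.$$
The hypothesis says that $\zeta=-\sigma\varphi_1^2$. Hence
$$1-|\varphi_1|^2\ge|\langle\varphi',\varphi'\rangle|=(1+\sigma)|\varphi_1|^2,$$
with equality if $\dim H=2$. Thus there is $r\in[0,1]$, equal to $1$ if $\dim H=2$, such that
$$|\varphi_1|^2=\tfrac12(1-k)r,\qquad|\zeta|=kr.$$
It follows that $|\operatorname{Im}\zeta|+c_0\operatorname{Re}\zeta\le k\sqrt{1+c_0^2}=c_0$. Since $2\|q\|^2=1-\operatorname{Re}\zeta$ and $2\|p\|^2=1+\operatorname{Re}\zeta$, we obtain $|\langle p,q\rangle|\le c_0\|q\|^2$ and $\|p\|\le s_0\|q\|$. This proves (2.5).

Use $\langle\cdot,\cdot\rangle$-orthonormal coordinates in $\operatorname{span}\{p,q\}$. The left side of (2.6) is the trace pairing of the compression of $M$ with
$$Q=pp^{\mathsf T}+qq^{\mathsf T}+c(qp^{\mathsf T}-pq^{\mathsf T}).$$
This $2\times2$ matrix has positive determinant, so the sum of its singular values is $\big((\operatorname{tr}Q)^2+(Q_{21}-Q_{12})^2\big)^{1/2}$. Here $\operatorname{tr}Q=1$ and
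$$(Q_{21}-Q_{12})^2=4c^2\big(\|p\|^2\|q\|^2-\langle p,q\rangle^2\big)=c^2(1-k^2r^2).$$
The quotient $(1+c^2t)/(1+c_0^2t)$ increases on $[0,1]$. The left side of (2.6) is therefore at most
$$\kappa\sqrt{1+c^2(1-k^2r^2)}\le\kappa_*\sqrt{1+c_0^2(1-k^2r^2)}=(m+k\delta)\sqrt{\frac{1-k^4r^2}{1-k^4}}.$$
By (2.1), the right side is at least $m+\delta-\delta(1-k)r$. It remains to show that $h(r)\ge h(1)$, where
$$h(r)=\frac{m+\delta-\delta(1-k)r}{\sqrt{1-k^4r^2}}.$$
There is nothing to prove if $\dim H=2$. Otherwise $km\le\delta$ and $k^2+k\le1$, and $h'(r)$ has the sign of
$$(m+\delta)k^4r-\delta(1-k)\le\delta(k^4+k^3+k-1)=\delta(k^2+1)(k^2+k-1)\le0.\qquad\square$$

## 3. Main Results

We first show that no closed curve can follow the field $-G$ closely, even with the help of a convex potential.

**Theorem 3.1.** *Assume (H). Let $\psi:H\to\mathbb R$ be convex with Lipschitz gradient. Every $x\in W^{1,2}(0,\ell;H)$ with $x(0)=x(\ell)$ satisfies*
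$$\int_0^\ell\|\dot x\|^2\,dt\le\Lambda^2\int_0^\ell\|\dot x+Gx+\nabla\psi(x)\|^2\,dt. \tag{3.1}$$

*Proof.* Both sides are continuous in $W^{1,2}$. We reduce to a regular smooth Jordan curve in a finite-dimensional subspace $H_0\ni e$.

If $\dim H\ge3$, approximate $x$ by trigonometric polynomials and use the $C^1$-density of smooth embeddings of the circle in dimension at least three. If $\dim H=2$, approximate $x$ by a closed polygon in general position and split it into finitely many simple closed polygons, keeping the velocities. Both integrals are additive under this splitting, and each simple polygon can be smoothed.

Apply Lemma 2.3 in $H_0$ with the inner product (2.4), orienting the curve by increasing time. Let $X_r$ and $X_\theta$ be the radial and angular derivatives on $\partial\mathbb D$. For Lipschitz $U:\overline{\mathbb D}\to H_0$, harmonicity and the divergence theorem give
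$$\mathcal I(U):=\int_0^{2\pi}\langle U,X_r+cX_\theta\rangle\,d\theta=\int_{\mathbb D}\big(\langle U_1,X_1+cX_2\rangle+\langle U_2,X_2-cX_1\rangle\big). \tag{3.2}$$
The identity also holds with $c$ replaced by $0$. We apply it to $H$-valued maps after projecting them orthogonally onto $H_0$.

Since $B$ is self-adjoint,
$$\mathcal I(BX)=\int_{\mathbb D}\big(\langle BX_1,X_1\rangle+\langle BX_2,X_2\rangle\big).$$
For $U=P_{H_0}g(X)$, at almost every point we have $\|a_1U_1+a_2U_2\|\le\kappa\|a_1X_1+a_2X_2\|$ for all real $a_1,a_2$. Hence $U_j=MX_j$ with $\|M\|\le\kappa$, and (2.6) gives $\mathcal I(g(X))\le\mathcal I(BX)$.

For $U=P_{H_0}\nabla\psi(X)$, the integral of $\langle U,X_\theta\rangle$ vanishes. The integral of $\langle U,X_r\rangle$ equals $\int_{\mathbb D}\sum_j\langle U_j,X_j\rangle$, which is nonnegative because $\nabla\psi$ is monotone. Writing $v=-G-\nabla\psi$, we conclude that
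$$\mathcal I(v(X))\le0. \tag{3.3}$$

Let $u(\theta)$ be the velocity $\dot x$ at the point $X(e^{i\theta})$. Then $X_\theta$ is a nonnegative multiple of $u(\theta)$. The pair $(X_r,X_\theta)$ satisfies the hypothesis of Lemma 2.5, so (2.5) yields
$$\langle v(X),X_r+cX_\theta\rangle\ge\big((c-c_0)\|u\|-(s_0+c)\|u-v(X)\|\big)\|X_\theta\|.$$
Both $\|X_\theta\|\,d\theta$ and $\|\dot x\|\,dt$ represent arc length on the curve. Integrating and using (3.3), we get
$$\int_0^\ell\|\dot x\|^2\,dt\le\Lambda\int_0^\ell\|\dot x\|\,\|\dot x-v(x)\|\,dt.$$
The Cauchy–Schwarz inequality gives (3.1). $\square$

An *admissible path* in $K$ is a Lipschitz map $x:[0,\ell]\to K$ together with a function $\nu\in L^\infty(0,\ell;H)$ such that $\nu(t)\in N_K(x(t))$ almost everywhere. Its *defect* is $\xi=\dot x+Gx+\nu$. The solution set of the variational inequality on $K$ is
$$\Sigma=\{x\in K:0\in Gx+N_K(x)\}.$$

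**Theorem 3.2.** *Assume (H). Let $K$ be nonempty, bounded, closed and convex, and let $M_0>0$ bound $\|Gx\|$ on $K$. There is a $4\Lambda^2M_0$-Lipschitz function $V:K\to\mathbb R$ with the following properties.*

(1) *Every admissible path satisfies*
$$V(x(\ell))-V(x(0))\le\int_0^\ell\big(\Lambda^2\|\xi\|^2-\|\dot x\|^2\big)\,dt. \tag{3.4}$$

(2) *There is a constant $M_1$ such that, for $p\in\Sigma$, $x\in K$ and $r\in Gx+N_K(x)$,*
$$|V(x)-V(p)|\le M_1(\|x-p\|+\|r\|)^2. \tag{3.5}$$

(3) *The set $V(\Sigma)$ has Lebesgue measure zero.*

*Proof.* Call the right side of (3.4) the cost of the path. We first show that a closed admissible path has nonnegative cost.

For $\mu>0$ put $\psi_\mu=d(\cdot,K)^2/(2\mu)$, and solve
$$\dot z+Gz+\nabla\psi_\mu(z)=\xi,\qquad z(0)=x(0).$$
The vector $\nu_\mu=\nabla\psi_\mu(z)$ lies in $N_K(P_Kz)$, and $z=P_Kz+\mu\nu_\mu$. Hence
$$\tfrac12\tfrac{d}{dt}\|z-x\|^2\le L\|z-x\|^2-\mu\langle\nu_\mu-\nu,\nu_\mu\rangle\le L\|z-x\|^2+\tfrac\mu4\|\nu\|^2.$$
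Thus $z\to x$ uniformly as $\mu\to0$, and $\|\xi-Gz\|\le M$ with $M$ independent of $\mu\le1$. The function $d=d(z,K)$ satisfies $\frac12(d^2)'\le Md-d^2/\mu$ and $d(0)=0$, so $d\le M\mu$.

Close $z$ by the segment from $z(\ell)$ to $x(\ell)=z(0)$, traversed at unit speed. On this segment $\|\nabla\psi_\mu\|\le M$, and its length tends to zero. Theorem 3.1 gives
$$\int_0^\ell\|\dot z\|^2\,dt\le\Lambda^2\int_0^\ell\|\xi\|^2\,dt+o(1).$$
Weak lower semicontinuity proves the claim.

Fix $o\in K$, and let $V(x)$ be the infimum of the costs of admissible paths from $o$ to $x$. The segment from $x$ to $y$, traversed at speed $M_0$ with $\nu=0$, costs at most $4\Lambda^2M_0\|x-y\|$. Closing a path by such a segment shows that $V$ is finite. Concatenation gives (3.4) and the Lipschitz bound.

For (2), let $z(t)$ move affinely, in unit time, from $p-Gp$ to $x+r-Gx$. Its speed is $R\le(1+L)\|x-p\|+\|r\|$. The pair $P_Kz(t)$, $\nu(t)=z(t)-P_Kz(t)$ is an admissible path from $p$ to $x$, with $\nu(0)=-Gp$. By Lemma 2.1, its defect has norm at most $(2+L)R$. The same bound holds for the reversed path, so (3.4) implies (3.5).

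By (2.3) and (3.5), $|V(p)-V(q)|\le(2\delta M_1/b)\langle p-q,e\rangle^2$ for $p,q\in\Sigma$. Divide a bounded interval containing $\langle K,e\rangle$ into $N$ equal parts. This covers $V(\Sigma)$ by $N$ sets of diameter $O(N^{-2})$, which proves (3). $\square$

We now turn to the algorithm.

**Theorem 3.3.** *Let $C$ be bounded, $f:C\to H$ a $\rho$-contraction, $S:C\to C$ nonexpansive and $T:C\to C$ averaged. Assume (C1), (C2), $\gamma>0$ and*
$$\gamma\rho+\tau<\kappa_*. \tag{3.6}$$
*Then the solution set $\Sigma$ of (1.4) is nonempty. For every $x_1\in C$, the sequence (1.3) is relatively compact and $d(x_n,\Sigma)\to0$. Its cluster set is a point or a Lipschitz arc. In particular, it converges strongly to a solution if $\Sigma$ contains no arc.*

*Proof.* Put $K=F(T)$.

*Step 1: basic estimates.* Since $C$ is bounded and $\beta_n=O(\alpha_n)$, there is $M$ such that $\|x_{n+1}-Tx_n\|\le M\alpha_n$. Hence
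$$\|x_{n+1}-z\|\le\|x_n-z\|+M\alpha_n,\qquad z\in K. \tag{3.7}$$
Averagedness gives $\|Tx-z\|^2\le\|x-z\|^2-\frac{1-\vartheta}{\vartheta}\|x-Tx\|^2$. As $\|T^{j+1}x-T^jx\|$ is nonincreasing in $j$, it is $O(j^{-1/2})$ uniformly on $C$. For fixed $j$ we also have $\|x_{n+j}-T^jx_n\|\to0$. Therefore $\|x_n-Tx_n\|\to0$, and the set $\Omega$ of weak cluster points lies in $K$.

For $z\in K$, expansion of the squares gives
$$\|y_n-z\|^2=\|x_n-z\|^2-2\beta_n\langle(I-S)x_n,x_n-z\rangle+O(\alpha_n^2),$$
$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2+2\alpha_n\langle\gamma f(x_n)-ATy_n,Ty_n-z\rangle+O(\alpha_n^2).$$
Using $\|Ty_n-x_n\|\to0$ and (C2), we obtain, uniformly in $z\in K$,
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\alpha_n\langle Gx_n,x_n-z\rangle+o(\alpha_n). \tag{3.8}$$

*Step 2: limit paths.* Put $t_n=\sum_{i<n}\alpha_i$. Define $\bar x(t)=x_n$ on $[t_n,t_{n+1})$, and $\bar x(t)=x_1$ for $t<0$. Given $s_j\to\infty$, let $u_j(s)=\bar x(s_j+s)$. We claim that a subsequence converges in norm, locally uniformly on $\mathbb R$, to a path that is admissible with zero defect on every bounded interval.

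For $s<s'$ and $z\in K$, (3.7) and (3.8) give
$$\|u_j(s')-z\|\le\|u_j(s)-z\|+M(s'-s)+o(1), \tag{3.9}$$
$$\|u_j(s')-z\|^2\le\|u_j(s)-z\|^2-2\int_s^{s'}\langle Gu_j,u_j-z\rangle\,dt+o(1), \tag{3.10}$$
with errors uniform on bounded intervals.

The set $\Omega$ is separable, and $\|x_n-z\|-Mt_n$ is nonincreasing for each $z\in\Omega$. By Helly's selection theorem and a diagonal argument, we may assume that $\|u_j(s)-z\|$ converges for every $s$ and every $z$ in a countable dense subset of $\Omega$, hence for every $z\in\Omega$. By Lemma 2.2, $u_j(s)$ converges weakly to some $u(s)\in\Omega$, and
$$D(s)=\lim_j\|u_j(s)-u(s)\|^2$$
exists. Both $u$ and $D$ are bounded and measurable, and $\|u_j(s)-z\|^2\to D(s)+\|u(s)-z\|^2$ for every $z$.

By (2.2),
$$\langle Gu_j,u_j-z\rangle\ge\langle Gz,u_j-z\rangle+b\|u_j-z\|^2-2\delta\langle u_j-z,e\rangle^2.$$
Insert this in (3.10), take $z=u(s)$ and let $j\to\infty$. For a constant $M'$ we get
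$$D(s')-D(s)+\|u(s')-u(s)\|^2+2b\int_s^{s'}D\,dt\le M'\int_s^{s'}\|u(t)-u(s)\|\,dt. \tag{3.11}$$
In particular, $\omega(s)=M'(\operatorname{diam}C)s-D(s)$ is nondecreasing, and $\|u(s')-u(s)\|^2\le\omega(s')-\omega(s)$.

Sum (3.11) over a partition of $[s,s']$ into $N$ equal intervals. By the Cauchy–Schwarz inequality, the right sides total at most $M'(s'-s)\sqrt{(\omega(s')-\omega(s))/N}$. Letting $N\to\infty$ gives
$$D(s')+2b\int_s^{s'}D\,dt\le D(s).$$
Thus $D$ is nonincreasing and $(1+2b(s'-s))D(s')\le(\operatorname{diam}C)^2$. Letting $s\to-\infty$ shows that $D\equiv0$.

The convergence is therefore strong. By (3.9), $u$ is $M$-Lipschitz and the convergence is locally uniform. Pass to the limit in (3.10) and differentiate. Wherever $\dot u$ exists, $\langle\dot u+Gu,u-z\rangle\le0$ for all $z\in K$. Hence $-\dot u-Gu\in N_K(u)$, which proves the claim. Taking $s_j=t_{n_j}$ shows that $\{x_n\}$ is relatively compact.

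*Step 3: the cluster set.* Take $V$ from Theorem 3.2 and extend it to $C$ as $V\circ P_K$. Along every limit path,
$$V(u(s'))\le V(u(s))-\int_s^{s'}\|\dot u\|^2\,dt. \tag{3.12}$$
Choose $a>\liminf_{t\to\infty}V(\bar x(t))$ with $a\notin V(\Sigma)$. For all large $t$,
$$V(\bar x(t))\le a\quad\Longrightarrow\quad V(\bar x(t+1))\le a.$$
Otherwise some limit path would satisfy $V(u(0))\le a\le V(u(1))$. By (3.12) it would be constant on $[0,1]$, giving a point of $\Sigma$ with value $a$.

Hence there is $t^*$ such that $V(\bar x(t^*+i))\le a$ for all integers $i\ge0$. Step 2, applied to subsequences of $t^*+i$, and (3.12) now give $\limsup_{t\to\infty}V(\bar x(t))\le a$. Since $V(\Sigma)$ is null, $a$ can be taken arbitrarily close to the lower limit. Thus $V(\bar x(t))$ converges.

By (3.12), every limit path is now constant, with its value in $\Sigma$. All cluster points are therefore solutions, and $d(x_n,\Sigma)\to0$. The cluster set is compact, and it is connected because $\|x_{n+1}-x_n\|\to0$. By (2.3), $x\mapsto\langle x,e\rangle$ is bi-Lipschitz on $\Sigma$. The cluster set is thus a point or a Lipschitz arc. $\square$

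Almost every shift of $f$ in the single direction $e$ rules out arcs.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.3, replace $f$ by $f+te$. For almost every $t\in\mathbb R$, the sequence (1.3) converges strongly to a solution for every initial point and all parameters satisfying (C1) and (C2).*

*Proof.* By (2.2), $G_0=G+2\delta\langle\cdot,e\rangle e$ is strongly monotone and Lipschitz. The variational inequality for $G_0-se$ on $F(T)$ has a unique solution $R(s)$, which is Lipschitz in $s$. The solutions of the shifted problem are the points $R(s)$ with
$$s-2\delta\langle R(s),e\rangle=\gamma t.$$
The left side is Lipschitz and differs from $s$ by a bounded function. By Banach's indicatrix theorem, it takes almost every value only finitely often. The solution set is then finite, and Theorem 3.3 applies. $\square$

The next theorem shows that, under (1.6), the bound (3.6) cannot be increased.

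**Theorem 3.5.** *Let $A$, $\gamma>0$, $\rho\in(0,1)$ and parameters satisfying (C1) and (C2) be given, with $\gamma\rho+\tau>\kappa^*$. There are a two-dimensional disc $C$, a $\rho$-contraction $f$ and a rotation $S$ such that, for $T=I$, problem (1.4) has the unique solution $0$, while $\inf_n\|x_n\|>0$ for every $x_1\ne0$.*

*Proof.* Choose a plane $E$ on which the compression $A_E$ has eigenvalues $\mu_1\le\mu_2$ close to $\lambda_1,\lambda_2$. Put $m'=(\mu_1+\mu_2)/2+\tau$ and $\delta'=(\mu_2-\mu_1)/2$. If the approximation is close enough, there is an angle $\theta$ such that
$$\kappa'\cos\theta>m',\qquad\kappa'\sin\theta>\delta',\qquad\kappa'=\gamma\rho'+\tau,$$
for all $\rho'\le\rho$ sufficiently close to $\rho$.

Let $C$ be the closed unit disc of $E$, let $S$ be the rotation through $\theta$, and put $f=\rho'S$. The compression of $-G$ is $W=\kappa'S-A_E-\tau I$. Its eigenvalues are
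$$\kappa'\cos\theta-m'\pm i\sqrt{\kappa'^2\sin^2\theta-\delta'^2}.$$
A nonzero solution of (1.4) would be a real eigenvector of $W$, so $0$ is the only solution.

The iteration is $x_{n+1}=P_C(B_nx_n)$, where
$$B_n=\alpha_n\gamma\rho'S+(I-\alpha_nA_E)(I+\beta_n(S-I))=I+\alpha_n(W+o(1)).$$
Each $\det B_n$ is a nonzero polynomial in $\rho'$. We choose $\rho'$ so that all $B_n$ are invertible. Then $x_1\ne0$ implies $x_n\ne0$ for all $n$.

In a suitable Euclidean norm $|\cdot|_*$ on $E$, $W$ is a positive multiple of $I$ plus a skew operator. Thus $|B_nx|_*\ge|x|_*$ for all large $n$. At each step, either $x_{n+1}=B_nx_n$ or $\|x_{n+1}\|=1$. The sequence is therefore bounded away from zero. $\square$

When the projection onto the constraint set is available, a constant step gives convergence of the whole sequence. For $K=C$ and $S=T=I$, the following scheme is (1.3) with $\alpha_n=\alpha$.

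**Theorem 3.6.** *Under the hypotheses of Theorem 3.2, let $0<\alpha\le(34\Lambda^2L)^{-1}$, $x_0\in K$ and*
$$x_{n+1}=P_K(x_n-\alpha Gx_n).$$
*Then $\{x_n\}$ converges strongly to a point of $\Sigma$. Moreover, there are residuals $r_n\in Gx_n+N_K(x_n)$ with*
$$\sum_{n\ge1}\|r_n\|^2\le\Lambda^2\Big(\frac{8M_0\operatorname{diam}K}{\alpha}+14M_0^2\Big). \tag{3.13}$$
*In particular, $\min_{1\le n\le N}\|r_n\|=O(N^{-1/2})$.*

*Proof.* For $n\ge1$ put
$$z_n=x_{n-1}-\alpha Gx_{n-1},\qquad\nu_n=(z_n-x_n)/\alpha,\qquad r_n=Gx_n+\nu_n.$$
Write $d_n=x_{n+1}-x_n$ and $\eta=\alpha L$. Then $z_{n+1}=z_n-\alpha r_n$, and
$$\|d_n\|\le\alpha\|r_n\|\le(1+\eta)\|d_{n-1}\|. \tag{3.14}$$

For $0\le t\le\alpha$, define $z(t)=z_n-tr_n$, $x(t)=P_Kz(t)$ and $\nu(t)=(z(t)-x(t))/\alpha$. This is an admissible path from $x_n$ to $x_{n+1}$. We have $\dot x+\alpha\dot\nu=-r_n$, and $\langle\dot x,\dot\nu\rangle\ge0$ by monotonicity. Consequently
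$$\int_0^\alpha\|\dot x\|^2\,dt\ge\frac{\|d_n\|^2}{\alpha},\qquad\int_0^\alpha\|\nu-\nu_n\|^2\,dt\le\int_0^\alpha\|\alpha\dot\nu\|^2\,dt\le\alpha\|r_n\|^2-\frac{\|d_n\|^2}{\alpha}.$$
The defect is $\xi=-\alpha\dot\nu+(\nu-\nu_n)+(Gx-Gx_n)$, and its last term has norm at most $\eta\|r_n\|$. By (3.4) and (3.14),
$$V(x_{n+1})-V(x_n)\le\alpha\Lambda^2(6+3\eta^2)\|r_n\|^2-\alpha(6\Lambda^2+1)(1-2\eta)\|r_{n+1}\|^2.$$

Put $a=\Lambda^2(6+3\eta^2)+\frac12$ and $E_n=V(x_n)+\alpha a\|r_n\|^2$. Since
$$a-(6\Lambda^2+1)(1-2\eta)\le17\Lambda^2\eta-\tfrac12\le0,$$
we obtain
$$E_{n+1}\le E_n-\tfrac\alpha2\|r_n\|^2. \tag{3.15}$$
Now $\|r_1\|\le(1+\eta)M_0$ and $a(1+\eta)^2\le7\Lambda^2$. Summing (3.15) and using the Lipschitz bound for $V$ proves (3.13).

Thus $r_n\to0$. By (2.3), every subsequence along which $\langle x_n,e\rangle$ converges is Cauchy, and its limit lies in $\Sigma$. The cluster set $\Gamma$ is therefore a nonempty compact connected subset of $\Sigma$. On it, $V$ equals $E_\infty=\lim_nE_n$.

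Suppose that $\Gamma$ is not a point. Then $J=\langle\Gamma,e\rangle$ is a nondegenerate interval. Whenever $\langle x_n,e\rangle\in J$, choose $p\in\Gamma$ with $\langle p,e\rangle=\langle x_n,e\rangle$. By (2.3), $\|x_n-p\|\le\|r_n\|/b$. By (3.5), there is a constant $M_2$ such that, for these $n$,
$$0\le\epsilon_n:=E_n-E_\infty\le M_2^2\|r_n\|^2.$$
Together with (3.15), this gives
$$\|d_n\|\le\alpha\|r_n\|\le4M_2\big(\sqrt{\epsilon_n}-\sqrt{\epsilon_{n+1}}\big).$$
The steps that start with $\langle x_n,e\rangle\in J$ thus have finite total length. But $d_n\to0$, and $\langle x_n,e\rangle$ crosses the middle third of $J$ infinitely often. This contradiction completes the proof. $\square$

Because $\Lambda$ does not depend on $\|A\|$, Theorem 3.1 also applies to evolution equations.

**Corollary 3.7.** *Let $A$ be self-adjoint, possibly unbounded, with $\lambda_1>0$, where (1.1) is taken over subspaces of $D(A)$. Let $\tau=0$, and let $g:H\to H$ have Lipschitz constant less than $\kappa_*$. Then every periodic strong solution $u\in W^{1,2}_{\rm loc}$ of $\dot u+Au=g(u)$ is constant. For the Dirichlet Laplacian on a bounded Euclidean domain, $\kappa_*=\sqrt{(\lambda_1^2+\lambda_2^2)/2}$, and this bound cannot be increased.*

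*Proof.* For $N>\lambda_2$, the bounded operator $A_N=\min(A,N)$ has the same $\lambda_1$ and $\lambda_2$. Over one period, $Au\in L^2$, and Theorem 3.1 with $\psi=0$ gives
$$\|\dot u\|_{L^2}\le\Lambda\|(A_N-A)u\|_{L^2}\to0.$$
The Dirichlet Laplacian satisfies $\lambda_2\le4\lambda_1$. This holds with equality for an interval, and follows from [18] in higher dimensions. Hence (1.6) holds.

For $\kappa>\kappa^*$, let $E$ be spanned by the first two eigenfunctions. Take $g=\kappa RP_E$, where $R$ rotates $E$ through $\arccos(m/\kappa)$. Then $g-A$ has nonzero imaginary eigenvalues on $E$, so nonconstant periodic solutions exist. $\square$

*Remark 3.8.* Two features of Theorem 3.3 cannot be removed. Suppose that $\gamma\rho>\lambda_1$. Choose a unit vector $u$ with $a=\langle Au,u\rangle\le\gamma\rho$, and let $C=[-u,u]$.

(1) Nonexpansiveness of $T$ alone is insufficient. For $T=-I$, $S=I$ and $\gamma f=-aI$, the iteration is $x_{n+1}=-x_n$. One can always use $(I+T)/2$ instead, without changing (1.4).

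(2) Arcs of cluster points can occur when $\tau>0$. Take $T=I$, $Sx=P_C(x+u)$ and $\gamma f(x)=ax-\tau u$. While $x_n=s_nu$ stays in $[-u,0]$, we have $s_{n+1}-s_n=(1-a\alpha_n)\beta_n-\tau\alpha_n$. For small $\alpha_n$, one can choose $\beta_n$ satisfying (C2) so that $s_n$ sweeps $[-1,0]$ indefinitely.

*Remark 3.9.* We have not decided the case $\gamma\rho+\tau=\kappa^*$. When (1.6) fails, the critical value of $\gamma\rho+\tau$ lies in $[\kappa_*,\kappa^*]$, an interval of relative length less than $2.7\%$, and we have not determined it exactly.

We close with an illustration of Theorem 3.3.

*Example 3.10.* Let $C$ be the closed unit disc in $\mathbb R^2$. Take $S=T=I$, $\alpha_n=(n+1)^{-1/2}$, $\beta_n=(n+1)^{-1}$, $\gamma=4$ and
$$A=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad\gamma f=\begin{pmatrix}2.6&-1\\1&2.6\end{pmatrix},\qquad\text{so that}\qquad-G=\begin{pmatrix}1.6&-1\\1&-1.4\end{pmatrix}.$$
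Here $\tau=0$ and $\gamma\rho=\sqrt{7.76}<\sqrt{8.5}=\kappa_*$, whereas [2, 4] require $\gamma\rho<1$.

The operator $G$ is neither monotone nor a gradient. Its flow expands areas, since $\operatorname{tr}(-G)=0.2$. There is no Minty solution, that is, no $x^*$ with $\langle Gy,y-x^*\rangle\ge0$ for all $y\in C$: adding these inequalities for $y=\pm(1,0)$ gives a contradiction.

The solutions of (1.4) are $0$ and the two unit eigenvectors of $-G$ for its positive eigenvalue. By Theorem 3.3, every sequence (1.3) converges to one of these three points.
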